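# Lattice-free sets and multi-branch split cuts beyond the $2^n$ barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** Dash, Dobbs, Günlük, Nowicki and Świrszcz (Math Program 145:483–508, 2014) proved that every facet of the convex hull of a rational mixed-integer set with $n$ integer variables is given by a $t$-branch split cut, with $t$ depending only on $n$. They also showed that $t\ge 3\cdot2^{n-2}$ can be necessary. Since a general disjunction never needs more than $2^n$ atoms, one might expect $2^n$ to be the right order of magnitude. We show that it is not, even if cuts may be applied repeatedly. For all sufficiently large $n$, we construct a lattice-free polytope in $\mathbb R^n$ with integer vertices whose interior cannot be covered by $2.001^n$ split sets. It yields a mixed-integer program with $n$ integer variables and one continuous variable that no finite sequence of $t$-branch split cuts can solve when $t\le 2.001^n$. The best published result of the latter kind that we know covers $t\le n-1$.

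**Mathematics Subject Classification** 90C11 · 52C07

## 1 Introduction

Cook, Kannan and Schrijver [3] gave a mixed-integer program with two integer variables that cannot be solved by finitely many split cuts. Their example led Li and Richard [13] to introduce $t$-branch split cuts, which are derived by removing $t$ split sets from a relaxation at once. The associated disjunctions are valid by construction, whereas checking a general disjunction amounts to solving an integer program. The basic question about these cuts is how large $t$ must be, in terms of the number $n$ of integer variables, before they can solve every mixed-integer program.

Dash, Dobbs, Günlük, Nowicki and Świrszcz [4] approached this question by covering lattice-free convex sets with split sets. They proved that $t=n^{O(n)}$ branches give every facet of the mixed-integer hull in a single round, and deduced a finite cutting-plane algorithm. They also constructed a facet that cannot be obtained in a single round with fewer than $3\cdot 2^{n-2}$ branches.

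Much less is known when several rounds are allowed. Extending the case $n=3$ from [13], Dash and Günlük [6] showed that $n-1$ branches do not guarantee finite convergence. Dash, Günlük and Morán [7] proved the same for the stronger $(n-1)$-dimensional lattice cuts. Del Pia and Weismantel [10] and Del Pia [9] related finite convergence to lattice-free polyhedra with integer vertices. Lower bounds on the number of rounds for pure integer programs, where this number is finite, appear in [2,5]. Coverings by split sets are also studied in [1].

The number $2^n$ is a natural candidate for the answer, for two reasons. First, Doignon's theorem [11] implies that every facet can be derived from one disjunction with at most $2^n$ atoms. Second, the method of [4] stops there. It places a planar obstruction above each vertex of a unit cube. The obstructions can be chosen independently because the cube has no integer points besides its vertices. An integral polytope in $\mathbb R^k$ with this property has at most $2^k$ vertices, since two vertices that agree modulo 2 have an integral midpoint.

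In this paper we show that the number of branches needed exceeds $2^n$ by an exponential factor. For all sufficiently large $n$, we construct an integral lattice-free polytope in $\mathbb R^n$ whose interior cannot be covered by $2.001^n$ split sets (Theorem 5.2). From it we obtain a facet that does not follow from any finite number of rounds of $t$-branch split cuts with $t\le 2.001^n$, although it follows from one disjunction with at most $2^n$ atoms (Theorem 5.3). This raises the exponential growth rate in the one-round bound of [4], and it replaces the linear bound of [6] by an exponential one.

Our construction starts from a set of integer points that is exponentially larger than the parity argument allows. Many of its midpoints are therefore integral, but we can control how they arise (Sect. 3). We take two copies of this set and add coordinates that make all the offending points fractional. The saving comes from using the *same* additional coordinates for both copies (Sect. 4). A further $O(\log n)$ coordinates make the polytope integral (Sect. 5).

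The parity bound is known to fail in other settings where midpoints can be made inadmissible. Examples are the nine-point configurations for dense subgroups of $\mathbb R^3$ in [8, Example 4.2] and for the Erdős–Ginzburg–Ziv problem in [16, Sect. 1.4]. Those results do not concern split sets.

## 2 Preliminaries

We consider sets $P=P^{LP}\cap(\mathbb Z^n\times\mathbb R^l)$, where $P^{LP}$ is a rational polyhedron. Following [4], a subset of $\mathbb R^n$ is *lattice-free* if its interior contains no integer point, and *strictly lattice-free* if it contains no integer point at all. A polytope is *integral* if its vertices are integer points. We write $\mathbf 1$ for the all-ones vector and $|g|$ for the $\ell_1$-norm of a vector $g$.

### 2.1 Multi-branch split cuts and their rank

A *split set* is a set of the form
$$\{x\in\mathbb R^n:\gamma<\pi^Tx<\gamma+1\},\qquad \pi\in\mathbb Z^n,\ \gamma\in\mathbb Z.$$
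We allow $\pi=0$, which gives the empty set. Let $C\subseteq\mathbb R^{n+l}$ be convex. A linear inequality is a *$t$-branch split cut* for $C$ if it is valid for
$$C\setminus\big((S_1\cup\dots\cup S_t)\times\mathbb R^l\big)$$
for some split sets $S_1,\dots,S_t$.

Put $C^{(0)}=P^{LP}$, and let $C^{(j+1)}$ consist of the points of $C^{(j)}$ that satisfy all $t$-branch split cuts for $C^{(j)}$. An inequality has *infinite $t$-branch rank* if it is valid for no $C^{(j)}$. After an algorithm has added $j$ such cuts, its relaxation still contains $C^{(j)}$. It therefore never derives an inequality of infinite rank.

More generally, a *disjunction* is a finite family of polyhedra in $\mathbb R^n$, called *atoms*, whose union contains $\mathbb Z^n$. An inequality is derived from the disjunction if it holds for every $(x,y)\in P^{LP}$ with $x$ in some atom.

### 2.2 Standard tools

We use the following facts.

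**(F1)** If finitely many convex sets in $\mathbb R^n$ have no common integer point, then some subfamily of at most $2^n$ of them has none [11].

**(F2)** Open halfspaces cut out at most $(N+1)^{d+1}$ different subsets of an $N$-point set in $\mathbb R^d$. This follows from Sauer's lemma [14], as their VC-dimension is $d+1$. Hence split sets cut out at most $(N+1)^{2(d+1)}$ subsets.

**(F3)** The convex hull of finitely many rational points in $\mathbb R^d$, each of encoding size at most $\varphi$, is described by inequalities of encoding size at most $4d^2\varphi$ [15, Theorem 10.2].

**(F4)** If $Z_1,\dots,Z_m$ are independent copies of a random variable $Z$ and $\theta\ge1$, then $\Pr(\sum_i Z_i\ge0)\le(\mathbb E\,\theta^Z)^m$, by Markov's inequality.

## 3 Halving families

In this section we construct a large set of integer points whose integral convex combinations have a rigid form.

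**Definition 3.1** A family $(U_a)_{a\in A}$ of pairwise disjoint finite subsets of $\mathbb Z^m$ is *halving* if it has the following property. Whenever a convex combination, with positive coefficients, of two or more distinct points of $\bigcup_aU_a$ is integral, these points come from exactly two of the sets $U_a$, and the coefficients sum to $1/2$ on each of the two sets.

For example, the vertices of the triangle $\operatorname{conv}\{(0,0),(2,0),(0,2)\}$, taken as three singletons, form a halving family. Each set in a halving family has at most $2^m$ points, by the parity argument. We need exponentially many sets whose average size is within a constant factor of this limit. They will be subsets of translated unit cubes.

Let $\ell$ be a positive integer, $A=\{0,1\}^\ell$ and $m=240\ell$. Suppose that vectors $g_a\in\{0,1\}^{210\ell}$ and $h_a\in\{0,1\}^{30\ell}$ are given for each $a\in A$. Define $U_a\subset\mathbb Z^m$ as the set of points
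$$(g_a+\sigma,\ 2h_a+\tau),\qquad \sigma\in\{0,1\}^{210\ell},\ \tau\in\{0,1\}^{30\ell},$$
that satisfy
$$g_a^T\sigma\le\tfrac12|g_a|,\tag{1}$$
$$g_b^T(g_a+\sigma)<\tfrac34|g_b|\qquad\text{for all }b\ne a,\tag{2}$$
$$\big|(h_a-h_b)^T(2\tau-\mathbf 1)\big|<\tfrac13|h_a-h_b|\qquad\text{for all }b\ne a.\tag{3}$$
The first block of coordinates will limit the number of sets in an integral combination to two. The second block will force their weights to be equal.

**Lemma 3.2** *For every choice of the vectors $g_a$ and $h_a$, the family $(U_a)_{a\in A}$ is halving.*

*Proof* The first block of a point of $U_b$ has inner product at least $|g_b|$ with $g_b$. By (2), this fails for the points of every other set. Hence the sets are pairwise disjoint.

Consider an integral convex combination, with positive coefficients, of at least two distinct points. They cannot all lie in one set $U_a$, because the only integer points of a unit cube with integer vertices are its vertices.

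Let $U_b$ be one of the sets that occur, and let $\lambda\in(0,1)$ be its total weight. Denote the first block of the combination by $w$. All our points are nonnegative, and the first block of each point of $U_b$ is at least $g_b$. Thus $w$ is positive on the support of $g_b$, and integrality gives $w\ge g_b$. Applying (1) to the points of $U_b$ and (2) to the others, we get
$$|g_b|\le g_b^Tw<\Big(\tfrac32\lambda+\tfrac34(1-\lambda)\Big)|g_b|.$$
It follows that $\lambda>1/3$. This holds for every set that occurs, so exactly two sets occur, say $U_a$ and $U_b$.

Suppose their weights are unequal. We may assume that $U_a$ has weight $\lambda$ with $1/2<\lambda<2/3$. The second block of the combination is
$$2\lambda h_a+2(1-\lambda)h_b+\bar\tau,$$
where $\bar\tau\in[0,1]^{30\ell}$ is the weighted average of the vectors $\tau$. In a coordinate $i$ where $h_a$ is 1 and $h_b$ is 0, integrality forces $\bar\tau_i=2-2\lambda$. Where $h_a$ is 0 and $h_b$ is 1, it forces $\bar\tau_i=2\lambda-1$. Therefore
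$$(h_a-h_b)^T(2\bar\tau-\mathbf 1)=(3-4\lambda)\,|h_a-h_b|\ge\tfrac13|h_a-h_b|.$$
Averaging (3) over the points in the combination gives the opposite strict inequality, a contradiction. □

**Theorem 3.3** *For all sufficiently large $\ell$, there is a halving family $(U_a)_{a\in A}$ of subsets of $\{0,1,2,3\}^m$, where $A=\{0,1\}^\ell$ and $m=240\ell$, whose sets have average size at least $2^m/3$.*

*Proof* Choose all entries of the vectors $g_a$ and $h_a$ independently. An entry of $g_a$ equals 1 with probability $1/12$, and an entry of $h_a$ equals 1 with probability $1/2$. Fix $a$, and choose $\sigma$ and $\tau$ uniformly and independently. It suffices to show that (1)–(3) hold with probability at least $1/3$.

By the symmetry $\sigma\mapsto\mathbf 1-\sigma$, condition (1) holds with probability at least $1/2$.

Fix $b\ne a$. Condition (2) fails for $b$ when the sum of the $210\ell$ independent variables $Z_i=g_{b,i}(g_{a,i}+\sigma_i-3/4)$ is nonnegative. For $\theta=(9/8)^4$ we have
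$$\mathbb E\,\theta^{Z_i}=\frac{11}{12}+\frac1{12}\cdot\frac{(11+\theta)(1+\theta)}{24\,\theta^{3/4}}<\frac{11}{12}+\frac{0.96}{12}=1-\frac1{300},$$
since $(11+\theta)(1+\theta)<32.79$ and $24\,\theta^{3/4}>34.17$. By (F4), the failure probability is at most $e^{-0.7\ell}$.

Condition (3) fails for $b$ when, for one of the two signs, the sum of the $30\ell$ independent variables
$$Z_i'=\pm(h_{a,i}-h_{b,i})(2\tau_i-1)-\tfrac13|h_{a,i}-h_{b,i}|$$
is nonnegative. These variables take the values $0$, $2/3$ and $-4/3$ with probabilities $1/2$, $1/4$ and $1/4$. For $\theta=(5/4)^{3/2}$ we have
$$\mathbb E\,\theta^{Z_i'}=\tfrac12+\tfrac14\big(\tfrac54+\tfrac{16}{25}\big)=0.9725.$$
The failure probability is therefore at most $2e^{-0.825\ell}$.

Summing over $b$, the probability that (2) or (3) fails is at most $3\cdot2^\ell e^{-0.7\ell}$. As $\ln2<0.7$, this is below $1/6$ for large $\ell$. □

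## 4 Point sets that are hard to cover with split sets

We now construct a finite set $X\subset\mathbb Q^d$ with exponentially more than $2^d$ points. Its convex hull will be strictly lattice-free, and every split set will contain only $O(d^2)$ of its points.

### 4.1 The construction

Let $\ell$ be large and even, and take the family from Theorem 3.3. Put $D=2^{3\ell/2}$.

We use the classical dense bipartite graph without 4-cycles (cf. [12]). The affine plane over the field with $2^{\ell/2}$ elements has $2^\ell$ points and $2^\ell$ nonvertical lines. Their incidence graph has $D$ edges and no 4-cycle. Identifying each side with $A$, we regard the edge set $E$ as a subset of $A\times A$. Define
$$I=\{(e,u,v): e=(a,b)\in E,\ u\in U_a,\ v\in U_b\}.$$
If the two identifications are independent random bijections, the expected size of $I$ is at least $D(2^m/3)^2$. We may thus fix them so that
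$$\tfrac19\,2^{481.5\ell}\le \#I\le 2^{481.5\ell}.\tag{4}$$

Number the edges by distinct integers $i(e)\in\{0,\dots,D-1\}$. For $a,b\in A$, let $a\oplus b\in\{0,1\}^\ell$ be their sum modulo 2. With each edge $e=(a,b)$ we associate three points of $\mathbb R^\ell\times\mathbb R\times\mathbb R^2$:
$$p_e=(a,\,0,\,0,\,0),\qquad q_e=\big(a+(a\oplus b),\,1,\,0,\,0\big),\qquad f_e=\Big(0,\,0,\,\frac1D,\,\frac{i(e)}D\Big).$$
The points $p_e$ and $q_e$ are integral. Modulo 2, their first blocks are $a$ and $b$, so the same $\ell$ coordinates record both ends of $e$.

Given even integers $r_{e,u}$ and $s_{e,v}$, to be chosen later, define for $(e,u,v)\in I$
$$\phi(e,u,v)=f_e+r_{e,u}(p_e-f_e)+s_{e,v}(q_e-f_e),\tag{5}$$
and let
$$X=\big\{(u,\,v,\,\phi(e,u,v)):(e,u,v)\in I\big\}\subset\mathbb Q^d,\qquad d=2m+\ell+3=481\ell+3.$$
The sets $U_a$ are disjoint, so $(u,v)$ determines $e$. In particular, $\#X=\#I$.

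### 4.2 The convex hull is strictly lattice-free

The next lemma supplies integer vectors that detect the fractional points.

**Lemma 4.1** *Let $e=(a,b)$ and $e'=(a',b')$ be distinct edges. In each of the following cases there is $\pi\in\mathbb Z^{\ell+3}$ that has the stated orthogonality property and for which $\pi^Tf_e$ and $\pi^Tf_{e'}$ are integers of different parity.*

*(i) If $a\ne a'$, then $\pi$ can be chosen orthogonal to $p_e-f_e$ and $p_{e'}-f_{e'}$.*

*(ii) If $b\ne b'$, then $\pi$ can be chosen orthogonal to $q_e-f_e$ and $q_{e'}-f_{e'}$.*

*(iii) If $a\ne a'$ and $b\ne b'$, then $\pi$ can be chosen orthogonal to all four vectors.*

*Proof* Write $i(e)-i(e')=2^j\omega$ with $\omega$ odd. Since $2^j<D$ and $D$ is a power of two, $2^j$ divides $D$. Given $\alpha\in\mathbb Z^\ell$ and integers $\alpha_0,k,k'$, set
$$\beta_2=\frac{D(k-k')}{2^j},\qquad \beta_1=D\omega k-\beta_2\,i(e),\qquad \pi=(\omega\alpha,\ \omega\alpha_0,\ \beta_1,\ \beta_2).$$
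Then $\pi$ is integral, $\pi^Tf_e=\omega k$ and $\pi^Tf_{e'}=\omega k'$. Moreover,
$$\pi^Tp_e=\omega\,\alpha^Ta,\qquad \pi^Tq_e=\omega\big(\alpha^Ta+\alpha^T(a\oplus b)+\alpha_0\big),$$
and likewise for $e'$. It remains to choose $\alpha,\alpha_0,k,k'$ suitably, with $k-k'$ odd.

For (i), let $\alpha$ be a unit vector in a coordinate where $a$ and $a'$ differ. Take $\alpha_0=0$, $k=\alpha^Ta$ and $k'=\alpha^Ta'$.

For (ii), let $\alpha$ be a unit vector in a coordinate where $b$ and $b'$ differ. Take $\alpha_0=0$, $k=\alpha^T(a+(a\oplus b))$ and $k'=\alpha^T(a'+(a'\oplus b'))$. Then $k-k'\equiv\alpha^T(b-b')\equiv1\pmod 2$.

For (iii), let $c=(a\oplus b)-(a'\oplus b')\in\{0,\pm1\}^\ell$. Modulo 2, the vector $a-a'$ is nonzero, and it differs from $c$ because $b\ne b'$. It therefore lies outside the span of $c$ over the field with two elements. Hence there is $\alpha\in\mathbb Z^\ell$ with $\alpha^T(a-a')$ odd and $\alpha^Tc$ even.

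If $c\neq0$, we change $\alpha$ by an even number in a coordinate where $c$ is $\pm1$, so that $\alpha^Tc=0$. This does not affect the parity of $\alpha^T(a-a')$. Now take
$$\alpha_0=-\alpha^T(a\oplus b)=-\alpha^T(a'\oplus b'),\qquad k=\alpha^Ta,\qquad k'=\alpha^Ta'.\qquad\square$$

**Lemma 4.2** *For every choice of the even integers $r_{e,u}$ and $s_{e,v}$, the polytope $\operatorname{conv}(X)$ is strictly lattice-free.*

*Proof* Suppose that a convex combination of points of $X$, with positive coefficients, is integral. Its $u$-block and its $v$-block are integral convex combinations of points of the halving family. We distinguish cases according to whether $u$ and $v$ are constant among the points used.

*Case 1: both $u$ and $v$ are constant.* Only one point of $X$ is used. Its next-to-last coordinate is $(1-r_{e,u}-s_{e,v})/D$. The numerator is odd and $D$ is even, so the point is not integral.

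*Case 2: $v$ is constant and $u$ is not.* Let $v\in U_b$. By the halving property, exactly two edges $e=(a,b)$ and $e'=(a',b)$ occur, each with weight $1/2$. Take $\pi$ from Lemma 4.1(i). On the points that use $e$,
$$\pi^T\phi(e,u,v)=\pi^Tf_e+s_{e,v}\,(\pi^Tq_e-\pi^Tf_e).$$
This value does not depend on $u$. It is an integer of the same parity as $\pi^Tf_e$, because $s_{e,v}$ is even. The same holds for $e'$. Thus the value of $\pi$ on the last block of the combination is the average of an even and an odd integer, a contradiction.

*Case 3: $u$ is constant and $v$ is not.* The same argument applies, using Lemma 4.1(ii).

*Case 4: neither $u$ nor $v$ is constant.* The points $u$ come from two sets $U_a,U_{a'}$ and the points $v$ from two sets $U_b,U_{b'}$, each with weight $1/2$. Let $\lambda_{ab},\lambda_{ab'},\lambda_{a'b},\lambda_{a'b'}$ be the total weights of the four pairs. All row and column sums of this $2\times2$ array are $1/2$, so
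$$\lambda_{ab}=\lambda_{a'b'}\qquad\text{and}\qquad\lambda_{ab'}=\lambda_{a'b}.$$
Since $E$ has no 4-cycle, one of these two values is zero. After renaming, exactly the edges $e=(a,b)$ and $e'=(a',b')$ occur, each with weight $1/2$. For $\pi$ from Lemma 4.1(iii), the value of $\pi$ on the last block of the combination is $(\pi^Tf_e+\pi^Tf_{e'})/2$. This is not an integer. □

### 4.3 Split sets contain few points

The two directions in (5) point from $f_e$ towards integer points. Consequently, an integer linear form that is fractional at $f_e$ varies along both directions. We exploit this by choosing the multipliers at random.

**Theorem 4.3** *For every sufficiently large even $\ell$ and $d=481\ell+3$, there is a finite set $X\subset\mathbb Q^d$ such that*

*(i) $\operatorname{conv}(X)$ is strictly lattice-free;*

*(ii) $X$ has at least $2^{481.5\ell}/9$ points, each of encoding size $O(d^2)$;*

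*(iii) every split set contains fewer than $144d^2$ points of $X$.*

*Proof* Let $H=2^{6d}$. Choose all $r_{e,u}$ and $s_{e,v}$ independently and uniformly from $\{2,4,\dots,2H\}$. Part (i) is Lemma 4.2. Part (ii) follows from (4), since all coordinates are multiples of $1/D$ of absolute value $2^{O(d)}$. We show that (iii) holds with positive probability.

Fix a split set $S$, and let $\pi\in\mathbb Z^{\ell+3}$ be the last block of its defining vector. Fix also $(e,u,v)\in I$.

If $\pi^Tf_e$ is an integer, then $\pi^T\phi(e,u,v)$ is an integer for every choice of the multipliers. As $u$ and $v$ are integral, the corresponding point never lies in $S$.

If $\pi^Tf_e$ is not an integer, then $\pi^T(p_e-f_e)$ and $\pi^T(q_e-f_e)$ are both nonzero multiples of $1/D$. For each value of $s_{e,v}$, at most $D$ values of $r_{e,u}$ then place the point in $S$. The same is true with the two multipliers exchanged.

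Call a sequence of $12d$ triples from $I$ *spread* if their pairs $(e,u)$ are all distinct, or if their pairs $(e,v)$ are all distinct. In the first case we condition on all multipliers $s_{e,v}$, and in the second on all multipliers $r_{e,u}$. The events that the individual points lie in $S$ then become independent. Since $D\le2^d$, all points of a given spread sequence lie in $S$ with probability at most
$$(D/H)^{12d}\le 2^{-60d^2}.$$
By (4) we have $\#I\le2^{2d}$, so there are at most $2^{24d^2}$ spread sequences.

Let $\widehat X$ be the set of all points that can belong to $X$ for some choice of the multipliers. This set is not random, and it has at most $H^2\cdot\#I\le2^{14d}$ elements. By (F2), split sets have at most $2^{30d(d+1)}$ different intersections with $\widehat X$. It suffices to consider one split set for each such intersection. The probability that some split set contains all points of some spread sequence is therefore at most
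$$2^{30d(d+1)+24d^2-60d^2}<1.$$

Fix multipliers for which this does not happen. The points of $X$ in any split set then involve fewer than $12d$ pairs $(e,u)$ and fewer than $12d$ pairs $(e,v)$. A point is determined by its two pairs, which proves (iii). □

## 5 Integral polytopes and finite convergence

To obtain a bound that survives repeated cutting, we place $X$ inside a lattice-free polytope with integer vertices. We use a simplex built from Sylvester's sequence, of the kind introduced by Zaks, Perles and Wills [17]. Its only interior integer point is doubly exponentially close to a facet.

**Lemma 5.1** *Let $X\subset\mathbb R^d$ be finite and nonempty, and let $\eta>0$ be such that $\operatorname{conv}(X)+[-\eta,\eta]^d$ is strictly lattice-free. If $k\ge1$ and $2^{2^{k-1}}\ge1/\eta$, then there is an integral lattice-free polytope $Q\subset\mathbb R^{d+k}$ whose interior contains $X\times\{\mathbf 1\}$.*

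*Proof* Let $\nu_1=2$ and $\nu_{i+1}=\nu_1\cdots\nu_i+1$, and put $N=\nu_1\cdots\nu_k$. By induction on $k$,
$$N\ge2^{2^{k-1}}\qquad\text{and}\qquad\sum_{i=1}^k\frac1{\nu_i}=1-\frac1N.$$
Let $B$ be the convex hull of the points of $\frac1N\mathbb Z^d$ at $\ell_\infty$-distance at most $1/N$ from $X$. Each $x\in X$ lies in the interior of the box
$$\prod_{i=1}^d\Big[\frac{\lceil Nx_i\rceil-1}N,\ \frac{\lfloor Nx_i\rfloor+1}N\Big]\subseteq B.$$
Since $1/N\le\eta$, the polytope $B$ is strictly lattice-free.

Let $Q$ be the convex hull of $(NB)\times\{0\}$ and the points $(0,\nu_i\mathbf e_i)$, $i=1,\dots,k$, where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^k$. This polytope is integral. With $\rho(z)=1-\sum_iz_i/\nu_i$, we have
$$Q=\{(x,z):z\ge0,\ \rho(z)\ge0,\ x\in\rho(z)NB\}.$$
Because $\rho(\mathbf 1)=1/N$ and $X\subset\operatorname{int}(B)$, the set $X\times\{\mathbf 1\}$ lies in the interior of $Q$.

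An integer point $(x,z)$ in the interior of $Q$ would satisfy $z\ge\mathbf 1$ and $\rho(z)>0$. Increasing $z_i$ by one lowers $\rho$ by $1/\nu_i\ge1/N$, so $z=\mathbf 1$. Then $x\in B$, which is impossible. □

**Theorem 5.2** *For all sufficiently large $n$, there are an integral lattice-free polytope $Q\subset\mathbb R^n$ and a finite set $W\subset\operatorname{int}(Q)$ such that no union of at most $2.001^n$ split sets contains $W$.*

*Proof* Let $\ell$ be the largest even integer with $d=481\ell+3\le n-1-5\log_2n$. Take $X\subset\mathbb Q^d$ from Theorem 4.3.

By (F3), after clearing denominators, $\operatorname{conv}(X)$ is described by inequalities $c^Tx\le c_0$ with integer coefficients and $|c|\le2^{O(d^4)}$. Every integer point violates one of them by at least 1. Hence $\operatorname{conv}(X)+[-\eta,\eta]^d$ is strictly lattice-free for $\eta=2^{-d^5}$, provided $d$ is large.

Put $k=n-d$. Then $2^{k-1}\ge n^5\ge d^5$, so Lemma 5.1 gives an integral lattice-free polytope $Q\subset\mathbb R^n$ with $W=X\times\{\mathbf 1\}$ in its interior.

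A split set of $\mathbb R^n$ meets $\mathbb R^d\times\{\mathbf 1\}$ in a set $S\times\{\mathbf 1\}$, where $S$ is a split set of $\mathbb R^d$. The number of split sets needed to cover $W$ is therefore at least
$$\frac{2^{481.5\ell}}{9\cdot144\,d^2}=2^{\frac{963}{962}n-O(\log n)}.$$
Since $2^{963/962}>2+\frac{2\ln2}{962}>2.0014$, this exceeds $2.001^n$ for large $n$. □

We now pass to mixed-integer programs. The induction in the next proof is the one used by Cook, Kannan and Schrijver [3] for their example; see also [6,9,13].

**Theorem 5.3** *For all sufficiently large $n$, there is a rational polytope $P^{LP}\subset\mathbb R^{n+1}$ such that the following holds for $P=P^{LP}\cap(\mathbb Z^n\times\mathbb R)$, where $y$ denotes the continuous variable.*

*(i) The inequality $y\le0$ defines a facet of $\operatorname{conv}(P)$, and it can be derived from one disjunction with at most $2^n$ atoms.*

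*(ii) This inequality has infinite $t$-branch rank for every $t\le2.001^n$.*

*In particular, no finite sequence of $t$-branch split cuts with $t\le 2.001^n$ closes the integrality gap of $\max\{y:(x,y)\in P\}$.*

*Proof* Take $Q$ and $W$ from Theorem 5.2 and set
$$P^{LP}=\operatorname{conv}\big((Q\times\{-1,0\})\cup(W\times\{1\})\big).$$

(i) If $(x,y)\in P^{LP}$ and $y>0$, then $x$ is a convex combination of points of $Q$ that gives positive weight to $W$. Thus $x\in\operatorname{int}(Q)$, and $x$ is not integral. As $Q$ is integral, it follows that $\operatorname{conv}(P)=Q\times[-1,0]$, and $y\le0$ defines a facet.

The interior of $Q$ is an intersection of finitely many open halfspaces. By (F1), some subfamily of at most $2^n$ of them has no common integer point. Their complements form a disjunction whose atoms avoid $\operatorname{int}(Q)$, and this disjunction yields $y\le0$.

(ii) Since $W$ is a finite subset of $\operatorname{int}(Q)$, there is $\delta\in(0,1)$ such that
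$$\frac{w'-\delta w}{1-\delta}\in Q\qquad\text{for all }w,w'\in W.\tag{6}$$
Every $C^{(j)}$ contains $\operatorname{conv}(P)$, and hence $Q\times\{0\}$. We claim that it also contains $W\times\{\delta^j\}$. This is clear for $j=0$.

Assume the claim for $j$, and let $w'\in W$. The point $(w',\delta^{j+1})$ lies in $C^{(j)}$ by convexity. Consider any $t$-branch split cut for $C^{(j)}$. Some $w\in W$ lies in none of the $t$ split sets that define it, so $(w,\delta^j)$ satisfies the cut. All points of $Q\times\{0\}$ satisfy it as well. By (6), so does
$$(w',\delta^{j+1})=\delta\,(w,\delta^j)+(1-\delta)\Big(\frac{w'-\delta w}{1-\delta},\,0\Big).$$
Hence $(w',\delta^{j+1})\in C^{(j+1)}$, which proves the claim. The inequality $y\le0$ is therefore valid for no $C^{(j)}$. □

Combined with the upper bound of [4], the theorem extends to cuts from many lattice-free sets of moderately large dimension.

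**Corollary 5.4** *There is a constant $c>0$ such that, for all sufficiently large $n$, Theorem 5.3(ii) remains true for cuts derived by removing up to $2^n$ sets of the form $\{x:Mx\in\operatorname{int}(B)\}$. Here $M\in\mathbb Z^{k\times n}$, the set $B\subset\mathbb R^k$ is full-dimensional, convex and lattice-free, and $k\le cn/\log n$.*

*Proof* Enlarge $B$ to a maximal lattice-free convex set. By [4, Lemmas 3.3 and 3.4], its interior is covered by $2^{O(k\log(k+1))}$ split sets. The preimage of a split set under $M$ is a split set. For small enough $c$, every cut in the statement is therefore a $t$-branch split cut with $t\le2.001^n$. □

## 6 Concluding remarks

Let $t_1(n)$ be the least number of branches that gives every facet in one round, for all rational mixed-integer sets with $n$ integer variables. Let $t_\infty(n)$ be the corresponding number when any finite number of rounds is allowed. Theorem 5.3 and [4] give
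$$2.001^n<t_\infty(n)\le t_1(n)\le n^{O(n)}$$
for all sufficiently large $n$. Both quantities thus grow exponentially faster than Doignon's bound, which governs general disjunctions.

We have not determined either growth rate, and the constant $2.001$ is not optimized. It is limited mainly by the ratio $m/\ell=240$ in Theorem 3.3, so denser halving families would improve it. Our construction is asymptotic, and it leaves open the question in [4] of the exact number of split sets needed in $\mathbb R^3$.

Lemma 5.1 turns any finite obstruction to covering by split sets into an obstruction to finite convergence. If the points have polynomial encoding size and a strictly lattice-free convex hull, this costs only $O(\log n)$ dimensions. It would be interesting to know whether $t_\infty(n)$ and $t_1(n)$ always agree up to a factor $2^{o(n)}$, so that repeated cutting saves almost no branches in the worst case.
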